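# One Budget Constraint Can Force Exponentially Long Coefficients in a Network Flow Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms of Tardos and Orlin solve a linear program with a small constraint matrix by rounding the costs and the right-hand side. Here we show that the level sets of such a program cannot in general be rounded. For an absolute constant $C$, all $m\ge 6$ and all $n\ge Cm$, we construct a network with $m$ nodes and $n$ arcs, parallel arcs allowed, whose flows of cost at most $d$ form a simple polytope $Q$. Every description in $O(n)$ variables, with an integral matrix, of a polytope with the face lattice of $Q$ has a matrix entry of at least $(n/(Cm))^{m-5}/n^{O(1)}$ bits. For generic data we prove an upper bound that agrees with this to within a factor $2^{O(m)}n^{O(1)}$.

## Introduction

Tardos [1986] showed that the linear program $\min(cx: Ax=b,\ x\ge0)$ can be solved in a number of arithmetic steps that is polynomial in the size of $A$ alone. Her algorithm works with rounded costs, and the dual version of Orlin [1986] works with rounded right-hand sides. The method of Frank and Tardos [1987] goes further. It replaces $b$ and $c$ by vectors whose length is polynomial in the size of $A$, and it changes neither the feasible bases nor the optimal ones.

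Orlin raises two points that bear on the limits of this approach. He asks whether the facial structure of linear programs keeps gaining complexity when the entries of $A$ become exponentially long. He also observes that his reduction breaks down when the primal and the dual are written as one program, so that the roles of $b$ and $c$ are mixed. Here we study the simplest object that involves both points, the level set

$$\{x: Ax=b,\ x\ge 0,\ cx\le d\}.$$

Its matrix has only one large row, and its faces depend on products of entries of $b$ with entries of $c$.

We find that rounding fails for level sets, even when $A$ is the incidence matrix of an acyclic network with $m$ nodes and $n$ arcs. Without the budget row $cx\le d$, supplies of $O(m\log m)$ bits produce every face lattice. With it, the number of bits needed in the worst case over generic data is

$$\binom nm^{1+o(1)}\qquad\text{as } m\to\infty \text{ and } n/m\to\infty .$$

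If $n/m$ is a sufficiently large constant, it is $2^{\Theta(n)}$. The lower bound allows the network to be replaced by any integral matrix with $O(n)$ columns, and the right-hand side by any real vector. It follows that neither $b$ nor $c$ can be shortened to polynomial length if the ranking of the vertices by cost is to be kept. Our networks have parallel arcs. Subdividing the arcs removes these and retains the bound $2^{\Omega(n)}$.

Polytopes that need exponentially long coefficients are known. Goodman, Pollack and Sturmfels [1990] obtained such a bound for planar point configurations by repeated squaring, and Richter-Gebert [1996] obtained one for 4-polytopes. The closest result to ours comes from combining those planar configurations with a construction of Kortenkamp [1997], as in Adiprasito and Padrol [2017]. This gives simple polytopes with four equations in standard form, of which two have large coefficients after the columns are scaled. Thus two large rows were known to suffice. We settle the case of one large row, with all the other rows totally unimodular.

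The difficulty is that the face lattice of a simple polytope does not record which coefficients are zero, so a competing description need not resemble a network. We take the idea of iterated powers from Goodman, Pollack and Sturmfels. Recovering an incidence from surrounding points is a standard device in proofs of Mnëv's universality theorem; see Shor [1991].

For the upper bound, the general estimates of Basu, Pollack and Roy [1996] give $2^{O(n)}$ bits. We perturb a system of Lagrange equations, as do Jeronimo, Perrucci and Tsigaridas [2013]. We then exploit its bilinear form through Perron's classical counting argument for algebraic dependence.

These are results about rounding and not about running time. Networks with one side constraint can be solved in strongly polynomial time (Norton, Plotkin and Tardos [1992]). Strongly polynomial algorithms for general linear programs have also been announced; see arXiv:2612.15390.

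## 1. The Problem and the Construction

Let $A$ be an integral matrix with independent rows, and let

$$Q(b,c,d)=\{x: Ax=b,\ x\ge0,\ cx\le d\}. \tag{1}$$

For a connected network, $A$ is the incidence matrix with one row deleted. We write $v_{\max}$ for the largest absolute value of an entry of $v$. Logarithms are binary.

The data $(b,c,d)$ are *generic* if the basic feasible solutions of $Ax=b,\ x\ge0$ are nondegenerate and their costs differ from each other and from $d$. Two generic triples are *equivalent* if they have the same feasible bases and they put $d$ and the costs of these bases in the same order.

Suppose that $\{x\ge0:Ax=b\}$ is bounded. The face lattice of a polytope cut by a halfspace is determined by the original face lattice and the side on which each vertex lies. Hence equivalent data give polytopes (1) with the same face lattice.

We use two standard facts.

**FACT 1.** *Consider linear forms in $\ell$ variables with integer coefficients of absolute value at most $H$, where $H\ge1$. For every real vector there is an integral vector, with entries of absolute value at most $(\ell H)^\ell$, that gives each form the same sign.*

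**PROOF.** Write the sign conditions as $\ge1$, $=0$ or $\le-1$. Take a basic solution, apply Cramer's rule, and clear the denominator. □

A *minimal description* of a $D$-dimensional polytope in $\mathbb R^p$ consists of $p-D$ equations and one inequality for each facet. Call a set $S$ of facets *blocked* if no point of the polytope lies on all the facets outside $S$. This property depends only on the face lattice.

**FACT 2.** *Let a polytope of dimension $D\ge1$ with $n+1$ facets have a minimal description with matrix $A'$ and right-hand side $b'$, the inequalities being written with $\ge$. Let the rows of $G$ be a basis of the left kernel of $W=[A',-b']$. Regard the column of $G$ belonging to facet $i$ as a linear function $\hat g_i$ on $\mathbb R^{n-D}$.*

*(a) A set $S$ is blocked if and only if some vector makes $\hat g_i$ positive for all $i\in S$.*

*(b) Up to sign and a common nonzero factor, the maximal minors of $G$ are the complementary maximal minors of $W$.*

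**PROOF.** This is Gale duality. Since the polytope is bounded and $D\ge1$, the matrix $W$ has full column rank. For the same reason, the nonzero vectors $x\ge0$ with $\sum x_i\hat g_i=0$ are exactly the positive multiples of the slack vectors of its points. Part (a) is now Gordan's theorem. Part (b) is the usual relation between the minors of complementary orthogonal subspaces. □

We give the whole construction first and verify it afterwards. Fix integers $r,k\ge1$. The network has a source $\sigma$, a sink $\tau$, and inner nodes $N=\{z,u,v,1,\dots,r\}$, so that $m=r+5$. Put $X=N\setminus\{z\}$. Order the nodes with $\sigma$ first and $\tau$ last. All arcs will go forward.

With an arc $i=(a,a')$ of cost $c_i$ we associate the affine function

$$g_i(y)=c_i+y_{a'}-y_a\qquad(y\in\mathbb R^N,\ y_\sigma=y_\tau=0).$$

Every hyperplane $y_a=\theta$ or $y_a-y_{a'}=\theta$ is the zero set of such a function, so we may specify arcs by naming hyperplanes.

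### CONSTRUCTION

**STEP 1. (Links.)** Let $K_0=4096$. For $j=1,\dots,r$ let

$$T_j=512K_{j-1},\qquad K_j=(512T_j)^k .$$

Let $\Pi\subset\mathbb R^N$ be the zero set of

$$h(y)=y_z-\tfrac12y_u+y_v-\sum_{j=1}^r y_j/T_j. \tag{2}$$

A point of $\Pi$ is determined by its coordinates in $X$. For $a\in X$, let $\mathbf e_a$ be the point of $\Pi$ with $y_a=1$ and with its other coordinates in $X$ zero.

The following ordered pairs are *links*. Each has a rate, a wall function and a cutting function.

| Link | Rate $\rho$ | Wall function | Cutting function |
|---|---|---|---|
| $(u,j)$ | $T_j/2$ | $y_z-y_u$ | $y_z$ |
| $(j,v)$ | $1$ | $y_v-y_j$ | $y_j-y_z$ |
| $(v,u)$ | $2$ | $y_z$ | $y_u-y_z$ |

The reverse of a link is also a link, with the reciprocal rate, the negated wall function and the same cutting function.

Consider a link $(a,a')$ and the plane spanned by $\mathbf e_a$ and $\mathbf e_{a'}$. By (2), the wall and cutting functions restrict on this plane to positive multiples of

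$$y_{a'}-\rho y_a\qquad\text{and}\qquad y_{a'}+\kappa\rho y_a,\qquad\text{where }\tfrac12\le\kappa\le2. \tag{3}$$

**STEP 2. (Tours.)** A *move* along the link $(a,a')$ starts at a point $s\mathbf e_a$ with $s>0$ and ends at $8\rho s\,\mathbf e_{a'}$. Three objects belong to it.

* Its *probe* is the point $2s\,\mathbf e_a+3\rho s\,\mathbf e_{a'}$.
* Its *floor* is the hyperplane $y_a=3s/2$.
* Its *cutter* is the level set of the cutting function that meets the plane of the link in the line $y_{a'}+\kappa\rho y_a=7.5\rho s$.

The floor separates the start from the probe. By (3), the cutter separates the origin and the probe from the end.

We use the moves of the following tours.

(i) Start at $\mathbf e_u$ and go twice around $u,v,u$. This tour passes through $64\mathbf e_u$ and ends at $K_0\mathbf e_u$.

(ii) For each $j$, start at $K_{j-1}\mathbf e_u$ and go once around $u,v,j,u$. This tour ends at $\mathbf e_u$.

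(iii) For each $j$, start at $(512T_j)^{-1}\mathbf e_u$ and go $k+1$ times around $u,j,v,u$. The first lap ends at $\mathbf e_u$ and the last at $K_j\mathbf e_u$.

The *marks* are the starts and ends of these moves, together with $3K_r\mathbf e_u$.

**STEP 3. (Main arcs.)** Choose $R$ so large that $R-1$ exceeds every coordinate of every mark and the level of every floor. Require also that the cutter of each move along $(a,a')$ separate the origin from $R\mathbf e_a$ and $R\mathbf e_{a'}$. Introduce one *main arc* for each of these hyperplanes:

* the floors and the cutters;
* $y_a=0$ and $y_a=R-1$ for each $a\in X$;
* $y_u=1/2$ and $y_u=2K_r$;
* for each link and its reverse, their common *wall*, which is the zero set of the wall function.

We make one adjustment. The wall of $(v,u)$ is translated to $y_z=-\iota$. Here $\iota>0$ is so small that $R\mathbf e_u$, $R\mathbf e_v$ and the probes in the plane of this link keep their sides. The origin then lies strictly on the side of $R\mathbf e_u$.

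Introduce also a *bypass arc* $(\sigma,\tau)$ of cost zero. As an exception to the rule above, its associated function is $g_0=h$.

**STEP 4. (Box arcs.)** The *test points* are the origin, the points $R\mathbf e_a$, the marks and the probes. The arcs *relevant* to a test point $y$ are the bypass arc, the arcs of the hyperplanes $y_a=0$ for $a\in X$, and the main arcs whose functions do not vanish at $y$.

A *corner* of $y$ is obtained by adding $\pm\eta$ to $y_z$ and $\pm\eta^2$ to each zero coordinate in $X$, with any choice of signs. The *box* of a corner is the closed cube of half-width $\eta^3$ centered there.

Choose $\eta\in(0,1)$ so small that each relevant function has a constant nonzero sign on each box. For a function that is nonzero at $y$, this is to be its sign at $y$. For a zero coordinate $y_a$ it is the sign of the offset in coordinate $a$, and for $h$ it is the sign of the offset in coordinate $z$.

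For each $a\in N$ and each value $\theta$ taken by coordinate $a$ of some corner, introduce *box arcs* $(\sigma,a)$ and $(a,\tau)$ with functions

$$y_a-\theta+\eta^3\qquad\text{and}\qquad\theta+\eta^3-y_a .$$

Apart from $\pm\eta^2$, each test point contributes at most four such values. The network therefore has at most $C_0rk$ arcs, for an absolute constant $C_0$. We may add copies of a box arc to reach any larger total $n$.

**STEP 5. (Supplies and budget.)** Write $h(y)=\sum h_ay_a$. Give $\sigma$ the supply $1$, give $a\in N$ the supply $\varepsilon h_a$, and balance at $\tau$. Here $\varepsilon>0$ is sufficiently small. Set $d=0$.

Finally, keeping the supply of $\sigma$ equal to $1$, perturb $(b,c,d)$ by a sufficiently small amount to generic rational data. Let $Q=Q(b,c,d)$.

The idea is as follows. By Fact 2, any description of the face lattice of $Q$ yields a distorted copy of our hyperplanes. Parallel hyperplanes need not remain parallel in the copy. However, we use floors only for lower bounds and cutters only for upper bounds, and then every distortion works in our favor. The three walls around $u,j,v$ define an affine map. Tour (ii) shows that this map is steep, and tour (iii) iterates it. Each node $j$ thus raises a ratio to the $k$-th power.

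The *variables* of $Q$ are the $n$ arc flows and the slack of the budget row. With the slack we associate the constant function $1$. For a corner $q$ of a test point, let $S(q)$ consist of the box arcs that define its box and the relevant arcs whose functions are positive at $q$.

**LEMMA 1.** *$Q$ is a simple polytope of dimension $n-m+1$, and its facets correspond bijectively to the $n+1$ variables. Each set $S(q)$ is blocked. If $i$ is relevant and $g_i(q)<0$, then $S(q)\cup\{i\}$ is not blocked.*

**PROOF.** The network is acyclic, so $Q$ is bounded. Make its equations homogeneous by multiplying the right-hand sides by the total flow out of $\sigma$. The equations for the inner nodes and the budget then become the identity of affine functions

$$\sum_i x_i\tilde g_i=0. \tag{4}$$

For the slack, $\tilde g_i=1$. For an arc $(a,a')$, the function $\tilde g_i$ is $c_i+y_{a'}-y_a$, with $\sum_{t\in N}b_ty_t-d$ added if $a=\sigma$.

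By acyclicity, a nonzero solution $x\ge0$ of (4) has positive flow out of $\sigma$, and so is a positive multiple of a point of $Q$. Regard affine functions as linear functions of $(y,y_\infty)\in\mathbb R^{m-1}$, with $y_\infty$ multiplying the constant term. By Gordan's theorem, $Q$ has no point supported in $S$ exactly when the $\tilde g_i$ with $i\in S$ can be made positive simultaneously.

Divide the bypass function $\tilde g_0$ by $\varepsilon$. Step 5 then makes every $\tilde g_i$ as close to $g_i$ as we wish. The $g_i$ have the following three properties, each of which survives small perturbations.

(a) The functions in $S(q)$ are all positive at $(q,1)$.

(b) If $i$ is relevant and $g_i(q)<0$, then only the zero vector makes all the functions in $S(q)\cup\{i\}$ nonnegative. Indeed, the box functions force either $(y,y_\infty)=0$, or else $y_\infty>0$ with $y/y_\infty$ in the box. On the box, $g_i$ is negative.

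(c) After any one function is deleted, the others positively span the space of affine functions. To see this, note that the corners of the origin give each inner node four box arcs. Two have linear part $y_a$ and two have linear part $-y_a$. Their sums include both a positive and a negative constant. A deletion affects at most one node, and leaves that node with both linear parts.

By (c), each variable is the only one that vanishes at some point of $Q$. This gives the dimension and the facets, and genericity makes $Q$ simple. The remaining claims follow from (a) and (b). □

Now fix a minimal description of any polytope with the face lattice of $Q$. Let $\hat g_i$ be the linear functions on $\mathbb R^{m-1}$ given by Fact 2. We call $\hat g_i$ the *copy* of $g_i$.

**LEMMA 2.** *For each test point $y$ there is a vector $\hat y$ such that, for every relevant arc $i$, the numbers $\hat g_i(\hat y)$ and $g_i(y)$ have the same sign, zero included.*

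**PROOF.** Each single variable forms a blocked set, because $\tilde g_i\ne0$. Hence no $\hat g_i$ is the zero function.

Let $q$ be a corner of $y$. By Lemma 1 and Fact 2, the copies of the functions in $S(q)$ are positive on a nonempty open set. Choose $\hat q$ in this set, off the zero sets of all the copies. If $i$ is relevant and $g_i(q)<0$, then $\hat g_i(\hat q)<0$, since $S(q)\cup\{i\}$ is not blocked. Thus $\hat q$ reproduces all the relevant signs at $q$.

The relevant functions that vanish at $y$ take every possible pattern of signs on the corners. Choose one such function, and pair off the vectors $\hat q$ whose patterns differ only in its sign. Replace each pair by the convex combination at which its copy vanishes. Repeat with the other such functions in turn. The one vector that remains is $\hat y$. □

All the vectors $\hat y$ lie in the kernel of $\hat g_0$, which has dimension $|X|+1$. Let $O$ and $E_a$ be the vectors obtained from the origin and from $R\mathbf e_a$. The copy of $y_a$ is nonzero at $E_a$ and vanishes at $O$ and at the other $E_{a'}$. Also $O\ne0$, since the copy of $y_u-1/2$ does not vanish there. These vectors therefore form a basis of the kernel, and we write

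$$\hat y=wO+\sum_{a\in X}Y_aE_a .$$

By Lemma 2, $Y_a$ has the sign of $y_a$.

Consider a main hyperplane $y_a=\theta$ with $a\in X$ and $0<\theta<R$. It separates $R\mathbf e_a$ from the origin and from all the other $R\mathbf e_{a'}$. On the kernel of $\hat g_0$, the copy of $y_a-\theta$ is thus a positive multiple of

$$Y_a-\theta'w-\sum_{a'\ne a}\gamma_{a'}Y_{a'},\qquad\text{with }\theta'>0\text{ and all }\gamma_{a'}>0. \tag{5}$$

Taking $\theta=R-1$ shows that $w>0$ for every mark. For a mark $s\mathbf e_a$ we may therefore define

$$\phi(s\mathbf e_a)=Y_a/w>0.$$

We rescale $E_u$ so that $\phi(\mathbf e_u)=1$.

Next consider a link $(a,a')$. Its wall separates $R\mathbf e_a$ from $R\mathbf e_{a'}$. Orient the copy of the wall to be positive at $E_{a'}$. On the span of $O,E_a,E_{a'}$ it is then a positive multiple of $Y_{a'}-\mu Y_a-\nu w$, with $\mu>0$. Define the increasing map

$$F_{aa'}(t)=\mu t+\nu .$$

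Then $F_{a'a}=F_{aa'}^{-1}$. The translation in Step 3 gives $F_{uv}(0)>0$.

**LEMMA 3.** *Every move along a link $(a,a')$ satisfies $\phi(\mathrm{end})>F_{aa'}(\phi(\mathrm{start}))$.*

**PROOF.** Orient the copy of the cutter to be positive at $O$. It is negative at $E_a$ and $E_{a'}$. On the span of these three vectors it is a positive multiple of $w-\alpha Y_a-\alpha'Y_{a'}$, with $\alpha,\alpha'>0$.

This function is positive at the vector of the probe, where $Y_a,Y_{a'}>0$. Hence $w>0$ there. Let $\pi=Y_a/w$ and $\pi'=Y_{a'}/w$ at that vector. The signs of the cutter at the probe and at the end give

$$\alpha\pi+\alpha'\pi'<1<\alpha'\phi(\mathrm{end}). \tag{6}$$

By (5), the floor gives $\phi(\mathrm{start})<\theta'<\pi$. The probe lies on the same side of the wall as $R\mathbf e_{a'}$, so $\pi'>F_{aa'}(\pi)$. Therefore

$$\phi(\mathrm{end})>\pi'>F_{aa'}(\pi)>F_{aa'}(\phi(\mathrm{start})).\qquad\square$$

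**LEMMA 4.** *For $j=0,\dots,r$ we have $\phi(K_j\mathbf e_u)>1+2^{k^j}$.*

**PROOF.** A lap of tour (i) visits $s\mathbf e_u$, $4s\mathbf e_v$ and $64s\mathbf e_u$. Let $t,t',t''$ be the values of $\phi$ at these marks, and let $F=F_{uv}$.

The cutter of the first move meets the plane of the link in the line $y_v+y_u/2=3.75s$. It separates $64s\mathbf e_u$ from the origin. In the notation of (6), we thus have $\alpha t''>1$ as well as $\alpha't'>1$. Lemma 3, applied to the second move, gives $t'<F(t'')$. Since $\pi>t$ and $\pi'>F(t)>0$, inequality (6) yields

$$1>\frac t{t''}+\frac{F(t)}{F(t'')}.$$

In particular $t<t''$. As $F(0)>0$, the second fraction is at least the first, and so $t''>2t$. Two laps give $\phi(K_0\mathbf e_u)>4$, which proves the case $j=0$.

Now let $j\ge1$, and put $\lambda=\phi(K_{j-1}\mathbf e_u)-1$. By induction $\lambda>2^{k^{j-1}}$. Let

$$F_j=F_{vu}\circ F_{jv}\circ F_{uj}.$$

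Applying Lemma 3 along tour (ii) gives $1>F_j^{-1}(1+\lambda)$, that is, $F_j(1)>1+\lambda$. Applying it along the first lap of tour (iii) gives $F_j(t)<1$ for some $t>0$, and hence $F_j(0)<1$. The slope of $F_j$ therefore exceeds $\lambda$, and

$$F_j(t)>1+\lambda t\qquad\text{for all }t\ge1 .$$

Let $t_0=1,t_1,\dots,t_k$ be the values of $\phi$ at the ends of the $k+1$ laps of tour (iii). By Lemma 3 and induction on $i$, we have $t_{i+1}>F_j(t_i)>1+\lambda t_i$. Consequently $\phi(K_j\mathbf e_u)=t_k>1+\lambda^k>1+2^{k^j}$. □

**THEOREM 1.** *There is an absolute constant $C$ such that, for all $m\ge6$ and $n\ge Cm$, some acyclic network with $m$ nodes and $n$ arcs, parallel arcs allowed, has generic integral data $(b,c,d)$ with the following property. The polytope $Q(b,c,d)$ is simple, and if a polytope $\{\xi\in\mathbb R^p:A'\xi\ge b'\}$ with $A'$ integral and $b'$ real has the same face lattice, then*

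$$\log\big((n+p)A'_{\max}\big)=\Omega\!\left(\frac{(n/(Cm))^{m-5}}{(n+p)^2}\right).$$

*The implied constant is absolute.*

**PROOF.** Take $C=2C_0$, $r=m-5$ and $k=\lfloor n/(C_0m)\rfloor\ge n/(Cm)$. Carry out the construction and scale its data to integers.

Select a minimal description from the rows of $A'\xi\ge b'$, reading some of them as equations. It has at most $n+p+1$ rows. The signs of the maximal minors of $W=[A',-b']$ determine which sets of rows define vertices, and which rows are tight at each vertex. These minors are linear forms in $b'$ with coefficients at most $(pA'_{\max})^p$. By Fact 1 we may replace $b'$ by an integral vector without changing the face lattice, in such a way that the largest absolute value $\Delta$ of a maximal minor of $W$ satisfies

$$\log\Delta=O\big((n+p)^2\log((n+p)A'_{\max})\big). \tag{7}$$

Apply Lemmas 2–4 to this description. The span of $O$ and $E_u$ is the common kernel of $m-3$ copies, namely those of $h$ and of $y_a$ for $a\in X\setminus\{u\}$. On this span, the copies of the four hyperplanes

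$$y_u=0,\qquad y_u=\tfrac12,\qquad y_u=2K_r,\qquad y_u=R-1$$

are nonzero multiples of $Y_u-\theta_iw$, for $i=0,1,2,3$. By (5) and the signs at the marks,

$$0=\theta_0<\theta_1<1<\phi(K_r\mathbf e_u)<\theta_2<\phi(3K_r\mathbf e_u)<\theta_3 .$$

Let $[ij]$ be the maximal minor of $G$ formed by the $m-3$ columns above and the columns of hyperplanes $i$ and $j$. Then

$$\left|\frac{[02]\,[13]}{[01]\,[23]}\right|=\frac{\theta_2(\theta_3-\theta_1)}{\theta_1(\theta_3-\theta_2)}>\frac{\theta_2}{\theta_1}>2^{k^r}.$$

By Fact 2(b), the four minors may be replaced by maximal minors of $W$, which are nonzero integers. Hence $\Delta^2>2^{k^r}$, and (7) completes the proof. □

**COROLLARY 1.** *Let $(b',c',d')$ be real data equivalent to those of Theorem 1, and put $L=(n/(Cm))^{m-5}$. If $c'$ is integral, then $\log(nc'_{\max})=\Omega(L/n^2)$. If $b'$ is integral, then $\log(nb'_{\max})=\Omega(L/n^3)$.*

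**PROOF.** The first claim is Theorem 1 applied to $Q(b',c',d')$, with $p=n$.

If $b'$ is integral, the basic feasible flows are integers between $0$ and $mb'_{\max}$. The comparisons among their costs and $d'$ are linear forms in $(c',d')$ with coefficients of at most this size. Fact 1 gives equivalent data with integral costs of $O(n\log(nb'_{\max}))$ bits. Now apply the first claim. □

## 2. A Nearly Matching Upper Bound

We now allow an arbitrary integral matrix. The *norm* of a polynomial will mean the sum of the absolute values of its coefficients.

We use Siegel's lemma in the following form (Bombieri and Gubler [2006], Lemma 2.9.1). Suppose that $E$ homogeneous linear equations in $U\ge2E$ unknowns have integer coefficients of absolute value at most $M$, where $M\ge1$. Then they have a nonzero integral solution with entries of absolute value at most $UM$.

**LEMMA 5.** *Let $1\le m\le q$ and $H\ge2$. Let $\mathcal F$ be a finite set of integer polynomials in $\zeta=(\beta,\gamma)\in\mathbb R^m\times\mathbb R^q$. Suppose that each has norm at most $H$, degree at most one in $\beta$, and degree at most one in $\gamma$. Suppose also that $\mathcal F$ contains all the polynomials $1\pm\zeta_j$, and that*

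$$t^*=\max_\zeta\ \min_{f\in\mathcal F}f(\zeta)>0 .$$

*Then $\log(1/t^*)=O\big(q^4(37q/m)^m\log(qH)\big)$.*

**PROOF.** For small positive numbers $\delta_f$ and $\omega_j$, consider the problem

$$\text{Maximize }\ t+\omega\zeta\qquad\text{subject to }\ f(\zeta)\ge t+\delta_f\ \text{ for all }f\in\mathcal F .$$

The polynomials $1\pm\zeta_j$ ensure that an optimum $(\zeta,t)$ exists and stays bounded. It follows that $t\to t^*$ as $(\delta,\omega)\to0$.

At an optimum, $-\omega$ lies in the convex hull of the gradients of the tight polynomials, since otherwise some direction would improve the objective. By Carathéodory's theorem there are distinct $f_1,\dots,f_s\in\mathcal F$, with $s\le m+q+1$, and weights $\lambda_i$ with sum one such that

$$f_i(\zeta)=t+\delta_{f_i},\qquad \psi_j(\zeta,\lambda):=\sum_{i=1}^s\lambda_i\frac{\partial f_i}{\partial\zeta_j}(\zeta)=-\omega_j. \tag{8}$$

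Eliminate $\lambda_s$. The $f_i$ and $\psi_j$ are then $s+m+q$ polynomials in $s+m+q-1$ variables, each of norm at most $2sH$. We shall find a nonzero integer polynomial $P$ such that, identically,

$$P(f_1,\dots,f_s,\psi_1,\dots,\psi_{m+q})=0. \tag{9}$$

Let $D=\lceil900q^3(37q/m)^m\rceil$. Allow $P$ total degree $sD$ in its first $s$ arguments, $mD$ in the next $m$, and $qD$ in the last $q$. Since $\ell!\le e\ell(\ell/e)^\ell$, the number $U$ of its coefficients satisfies

$$U=\binom{sD+s}s\binom{mD+m}m\binom{qD+q}q\ \ge\ \frac{(eD)^{s+m+q}}{e^3smq}.$$

The first $m$ polynomials $\psi_j$ do not involve $\beta$, and the last $q$ do not involve $\gamma$. Thus the left side of (9) has degree at most $(s+q)D$ in $\beta$, at most $(s+m)D$ in $\gamma$, and at most $(m+q)D$ in $\lambda$. For $1\le\ell\le D$ we have

$$\binom{aD+\ell}\ell\le(eD)^\ell\Big(\frac{a+1}\ell\Big)^\ell\le(eD)^\ell e^{a+1-\ell},$$

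and the outer inequality also holds for $\ell=0$. Use the first bound for $\beta$, noting that $s+q+1\le5q$, and the second for $\gamma$ and $\lambda$. The number $E$ of linear equations imposed by (9) then satisfies

$$E\le(eD)^{s+m+q-1}(5q/m)^m e^{2m+3}.$$

Since $5e^2<37$, $smq\le3q^3$ and $6e^5<900$, we have $U\ge2E$. The coefficients of the equations are at most $(2sH)^{5qD}$, and $\log U=O(qD)$. Siegel's lemma gives a polynomial $P\ne0$ whose norm has logarithm $O(qD\log(qH))$.

The same bound holds for the nonzero polynomial

$$\tilde P(t,\delta,\omega)=P(t+\delta_{f_1},\dots,t+\delta_{f_s},-\omega).$$

By (8) and (9), $\tilde P$ vanishes at the optimum. We fix one such polynomial for each of the finitely many possible sets $\{f_1,\dots,f_s\}$.

Let $J$ exceed all their degrees, and set the entries of $(\delta,\omega)$ equal to $\varepsilon^J,\varepsilon^{J^2},\dots$. Distinct monomials in $(\delta,\omega)$ then become distinct powers of $\varepsilon$. Along some sequence $\varepsilon\to0$, the same $\tilde P$ occurs throughout. Divide it by its lowest power of $\varepsilon$ and pass to the limit. We find that $t^*$ is a root of a nonzero integer polynomial whose coefficients are among those of $\tilde P$.

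A nonzero root of an integer polynomial with coefficients at most $M$ in absolute value has absolute value at least $1/(1+M)$. Hence $\log(1/t^*)=O(qD\log(qH))$. □

**THEOREM 2.** *Let $A$ be an integral $m\times n$ matrix of rank $m$. Every generic real triple $(b,c,d)$ is equivalent to an integral triple whose entries have*

$$O\big(n^5\,(74n/m)^m\log(nA_{\max}+1)\big)$$

*bits.*

**PROOF.** Let $\beta=b$, $\gamma=(c,d)$ and $q=n+1$. The following strict inequalities hold for the given data, and any data that satisfy them are equivalent to the given data.

* For each feasible basis $B$, all components of $B^{-1}b$ are positive.
* For each infeasible basis $B$, a specified component of $B^{-1}b$ is negative.
* The numbers $d$ and $c_BB^{-1}b$, for feasible $B$, are in the given order.

Clear denominators and adjoin the polynomials $1\pm\zeta_j$. By Cramer's rule we obtain a family $\mathcal F$ as in Lemma 5, with $\log H=O(m\log(mA_{\max}+1))$. The point $(\varepsilon b,\varepsilon c,\varepsilon^2d)$, for small $\varepsilon>0$, shows that $t^*>0$.

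A maximizer lies in the cube $[-1,1]^{m+q}$. On this cube each $f\in\mathcal F$ is $2H$-Lipschitz in the sup norm. Let $\ell$ be the least integer with $2^{-\ell}<t^*/(2H)$, and round the maximizer toward zero to multiples of $2^{-\ell}$. All the polynomials remain positive. Multiply the new $b$ and $c$ by $2^\ell$ and the new $d$ by $4^\ell$. Lemma 5 gives the stated bound on the length. □

## Conclusions

For a small matrix, the feasible bases and the optimal bases can always be reproduced with short data. We have shown that the ranking of the vertices cannot, and that a single level set of a minimum cost flow problem can have a face lattice that no system of polynomial size reproduces. The growth in facial complexity that Orlin asked about therefore begins with the first large row. It occurs within a class of problems long known to be solvable in strongly polynomial time.

For networks with $m\ge6$ nodes, $n\ge Cm$ arcs and generic data, Theorems 1 and 2 show that the worst-case number of bits is within a factor $2^{O(m)}n^{O(1)}$ of $\binom nm$. They do not determine the base of the exponential when $n/m$ is bounded. Theorem 2 also leaves open the case in which some vertices cost exactly $d$, since one must then find rational solutions of bilinear equations.
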